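# Optimal Variance and Covariance Matrix Estimation under Differential Privacy beyond the High-Privacy Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $d\times d$ variance and covariance matrices can be estimated under pure differential privacy when the privacy budget is large. For $\varepsilon$ proportional to $d$, we find the exact asymptotic minimax error over all mechanisms, in both the add-remove and swap models. For example, with $\varepsilon=\alpha d$ in the add-remove model, the optimal operator-norm error for the second-moment matrix of $n$ records in the unit ball is asymptotically $\pi/(2n\cosh\alpha\,\arctan\sinh\alpha)$. It is attained by a new *spectral staircase mechanism*, which beats all Laplace, $K$-norm and staircase noise for every $\alpha>0$. In Frobenius norm there is a phase transition: the nuclear $K$-norm mechanism is asymptotically optimal if and only if $\alpha\le\pi/3$. We also find the optimal error exponent as $\varepsilon\to\infty$ in every fixed dimension. For $d\ge2$, the add-remove model is exponentially easier than the swap model, and variance is exponentially easier than covariance.

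## 1 Introduction

Variances and covariances of sensitive data are published routinely, and for vector-valued records they are matrices. Differential privacy (DP) limits what such a release reveals when a record is replaced (the *swap model*), or when it is inserted or deleted (the *add-remove model*).

Takakura, Liew and Hasegawa (2025) solved the scalar problem as $\varepsilon\to0$. For data in $[0,1]$, the minimax mean squared error is $2/(\varepsilon^2n^2)$ for both statistics and in both models. Their Bézier mechanism attains it in the add-remove model. They leave aside the low-privacy regime, where scalar queries benefit from staircase noise (Geng and Viswanath, 2014).

For matrices and large $n$, the best known mechanism adds $K$-norm noise for the nuclear norm (d'Orsi and Novikov, 2025). Like the Bézier mechanism and the general staircase mechanism (Kulesza et al., 2025), it hides every shift in the *convex hull* of the changes that a record can cause. However, a record contributes a matrix of rank one, and the convex hull forgets this. We therefore ask:

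*How much accuracy can be gained beyond the high-privacy regime, and at which privacy level does the gain begin?*

Our answer has three parts.

- We prove a lower bound for all mechanisms when $\varepsilon$ is proportional to $d$. It comes from a single constraint on the logarithmic potential of the spectrum of the error.
- We construct mechanisms that match this bound, including its constant. They improve on all noise calibrated to a norm: always in operator norm, and exactly beyond the threshold $\pi/3$ in Frobenius norm. Their error decays exponentially in $\varepsilon/d$, whereas that of norm-calibrated noise decays polynomially.
- We determine the optimal error exponents in fixed dimension. They show that the equivalences found by Takakura et al. fail at low privacy for every $d\ge2$.

### 1.1 Other Related Work

**Covariance Estimation.** Work on uncentered covariance matrices under pure DP includes Amin et al. (2019), Dong et al. (2022) and Nikolov (2023). The closest result is that of d'Orsi, Novikov and McKelvie (2026). They determine the error in every Schatten norm and for every $n$, up to constant factors, when $\varepsilon\le1$. Takakura (2026) obtains sharp local minimax constants for every $\varepsilon$, for scalar statistics. We borrow the two-phase recentering of that paper in Section 5.

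**Low-Privacy Mechanisms.** Kulesza et al. (2025) show that staircase noise is the optimal additive noise when one norm defines both sensitivity and error. The hourglass mechanism (Kulesza et al., 2024) exploits a non-convex sensitivity set for the scalar mean. Combining discrete noise with a small continuous part, as we do in Section 5, appears for scalar queries in Harrison and Manurangsi (2025).

**Techniques.** Packing arguments and $K$-norm noise go back to Hardt and Talwar (2010). Our reduction to additive noise follows the idea of Bhaskara et al. (2012). The link between invariant random matrices and potential theory is classical (Anderson et al., 2010). So are the Ullman distribution, arcsine mixtures, balayage and the maximum principle for weighted polynomials (Saff and Totik, 1997).

### 1.2 Notation

The closed Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$, and $\sigma_i(Z)$ are the singular values of $Z$. For a probability measure $\mu$ on $\mathbb R$, its second moment and logarithmic potential are
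$$m_2(\mu)=\int t^2\,d\mu(t),\qquad U_\mu(x)=\int\log|x-t|\,d\mu(t).$$

## 2 Problem Setting

An index $\gamma$ selects the statistic.

- **Variance** ($\gamma=1$). A record is $x\in\mathbb B$, and we put $y=x$. The space $\mathcal M$ consists of the symmetric $d\times d$ matrices.
- **Covariance** ($\gamma=2$). A record is $(x,y)\in\mathbb B^2$, and $\mathcal M=\mathbb R^{d\times d}$.

For a dataset $D$ of $n\ge1$ records with means $\bar x,\bar y$, the uncentered and centered statistics are
$$f_u(D)=\frac{M(D)}n,\qquad f_c(D)=f_u(D)-\bar x\bar y^\top,\qquad\text{where } M(D)=\sum_ix_iy_i^\top .$$
For $d=1$, this is the setting of Takakura et al. (2025) up to an affine change of variable.

An estimator $\hat f$ with values in $\mathcal M$ is $\varepsilon$-DP if $\Pr[\hat f(D)\in A]\le e^\varepsilon\Pr[\hat f(D')\in A]$ for all neighbors $D,D'$ and Borel sets $A$. An index $\kappa$ selects the model, and $S$ denotes the set of possible changes of $M(D)$.

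- **Add-remove model** ($\kappa=1$). Neighbors differ by the presence of one record, and $S=\{\pm xy^\top\}$.
- **Swap model** ($\kappa=2$). Neighbors differ in the value of one record, and $S=\{xy^\top-x'y'^\top\}$.

The normalized minimax error is
$$R_F(f)=\lim_{n_0\to\infty}\ \inf_{\hat f\ \varepsilon\text{-DP}}\ \sup_{|D|\ge n_0}|D|^2\,\mathbb E\|\hat f(D)-f(D)\|_F^2,$$
and $R_{\rm op}(f)$ is defined in the same way. In Sections 3 and 4 we fix $\alpha>0$ and let $d\to\infty$ with
$$\varepsilon=\gamma\kappa\alpha d. \tag{1}$$

## 3 Lower Bound for Variance and Covariance Matrices

A rank-one update moves eigenvalues along non-overlapping intervals of total length at most one. This suggests the following notion of sensitivity.

**Definition 1.** A *pattern* is a finite, possibly empty, family of disjoint closed intervals $[s_l,t_l]$ with positive lengths summing to at most $1$. For $v:\mathbb R\to\mathbb R$, let
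$$\Lambda(v)=\sup_{\text{patterns}}\ \sum_l\big(v(t_l)-v(s_l)\big).$$
Let $\mathcal A(\alpha)$ be the set of symmetric probability measures $\mu$ such that $m_2(\mu)<\infty$, $U_\mu$ is finite on $\mathbb R$, and $\Lambda(U_\mu)\le\alpha$.

The functional $\Lambda$ is sublinear and translation invariant, and $\Lambda(v(-\,\cdot))=\Lambda(-v)$. Define
$$\Phi(\alpha)=\inf_{\mu\in\mathcal A(\alpha)}m_2(\mu),\qquad \beta(\alpha)=\frac{\pi}{2\cosh\alpha\,\arctan(\sinh\alpha)}.$$
The function $\beta$ is a decreasing bijection of $(0,\infty)$.

**Theorem 2 (Lower bound).** *Under (1), for both statistics, both models and $f\in\{f_u,f_c\}$,*
$$\liminf_{d\to\infty}\frac{R_F(f)}d\ge\Phi(\alpha),\qquad\liminf_{d\to\infty}R_{\rm op}(f)\ge\beta(\alpha)^2 .$$

The proof is in Appendix B.1. Its idea is to move finitely many eigenvalues of a typical error matrix. This changes the available volume by a factor exponential in $d$, at a rate given by the potential of the spectrum. Privacy limits how far the density can fall to compensate.

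**Theorem 3 (The constants).**

1. *The least $b$ such that some $\mu\in\mathcal A(\alpha)$ is supported in $[-b,b]$ is $\beta(\alpha)$.*
2. *$\Phi(\alpha)=\pi^2/(24\alpha^2)$ for $\alpha\le\pi/3$, and $\Phi(\alpha)<\pi^2/(24\alpha^2)$ for $\alpha>\pi/3$.*
3. *$\Phi$ is continuous, and $\Phi(\alpha)\sim2e^{-2\alpha}$ as $\alpha\to\infty$.*

This is proved in Appendix B.2, independently of Theorem 2.

## 4 Optimal Mechanism for Add-Remove and Swap Models

The standard approach adds to $M(D)$ the nuclear $K$-norm noise, with density proportional to $\exp(-\varepsilon\|Z\|_*/\kappa)$. It penalizes each singular value linearly. We allow other penalties, including discontinuous ones. The proofs for this section are in Appendix C, except for the short proof of privacy.

### 4.1 Spectral Mechanism

For an even function $v$, let $Z_v\in\mathcal M$ have density proportional to
$$\exp\Big(-\gamma d\sum_iv(\sigma_i(Z))\Big).$$
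The $K$-norm noise is the case $v(x)=\alpha|x|$.

**Lemma 4.** *The release $M(D)+Z_v$ is $\gamma d\Lambda(v)$-DP in the add-remove model.*

*Proof.* Let $Z$ be symmetric, of any size, and let $\|u\|\le1$. By interlacing (Fact 1 in Appendix A), the intervals joining the ordered eigenvalues of $Z$ to those of $Z+uu^\top$ have disjoint interiors and total length $\|u\|^2$. After we delete degenerate intervals and merge touching ones, they form a pattern. Since $\Lambda(-v)=\Lambda(v)$,
$$|\operatorname{tr}v(Z+uu^\top)-\operatorname{tr}v(Z)|\le\Lambda(v).$$
This settles $\gamma=1$.

For $\gamma=2$, we have $\sum_iv(\sigma_i(Z))=\frac12\operatorname{tr}v(\tilde Z)$ with $\tilde Z=\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$. Adding $xy^\top$ to $Z$ adds $u_+u_+^\top-u_-u_-^\top$ to $\tilde Z$, where $u_\pm=(x,\pm y)/\sqrt2$. So the sum again changes by at most $\Lambda(v)$. ∎

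> **Algorithm 1: Spectral Mechanism**
>
> **Input:** a dataset $D$ and an even function $v$ with $\Lambda(v)<\alpha$.
>
> 1. Put $\varepsilon_0=\gamma d(\alpha-\Lambda(v))/3$ and $\tilde n=\max\{1,\,n+\mathrm{Lap}(1/\varepsilon_0)\}$.
> 2. Let $\hat x$ be the projection of $(\sum_ix_i+W)/\tilde n$ onto $\mathbb B$, where $W$ has density proportional to $e^{-\varepsilon_0\|W\|}$. Obtain $\hat y$ likewise with fresh noise, or put $\hat y=\hat x$ if $\gamma=1$.
> 3. Output $\hat f_u=(M(D)+Z_v)/\tilde n$ and $\hat f_c=\hat f_u-\hat x\hat y^\top$.

By composition, Algorithm 1 is $\gamma\alpha d$-DP in the add-remove model, and hence $2\gamma\alpha d$-DP in the swap model. It is therefore $\varepsilon$-DP under (1). The next result shows how to give its noise a prescribed size.

**Proposition 5 (Utility).** *Let $\nu$ be a symmetric probability measure on $[-b,b]$ whose potential is finite and continuous on $\mathbb C$. Let $v=U_\nu+w+\text{const}$, where $w\ge0$ is even, Borel, locally bounded and zero on $[-b,b]$. Assume that $\inf_{|x|\ge b+r}w(x)/|x|>0$ for every $r>0$. Then*
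$$\limsup_{d\to\infty}\mathbb E\|Z_v\|_{\rm op}^2\le b^2,\qquad\lim_{d\to\infty}\frac1d\mathbb E\|Z_v\|_F^2=m_2(\nu).$$

### 4.2 Estimation in Operator Norm

Choose $0<\alpha'<\alpha''<\alpha$ and put
$$\theta=\arctan(\sinh\alpha'),\qquad b=\beta(\alpha'),\qquad\ell=\frac{\theta}{\cos\theta+\theta\sin\theta}.$$
Lemma 11 below shows that $\ell<\alpha'$. The *spectral staircase mechanism* is Algorithm 1 with
$$v(x)=\ell|x|+(\alpha''-\ell)\,\mathbf 1\{|x|>b\}. \tag{2}$$
Only one interval of a pattern can climb the step, so $\Lambda(v)\le\alpha''$. The mechanism divides its budget between the nuclear norm of the noise and the *number* of singular values above $b$.

**Theorem 6 (Optimality in operator norm).** *Under (1), $R_{\rm op}(f_u)\to\beta(\alpha)^2$. The spectral staircase mechanism approaches this value as $\alpha'\uparrow\alpha$.*

### 4.3 Estimation in Frobenius Norm

Here we take $v$ to be a regularized potential of a near-minimizer in the definition of $\Phi$. Centering has no effect on the leading constant.

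**Theorem 7 (Optimality in Frobenius norm).** *Under (1), $R_F(f_c)/d\to\Phi(\alpha)$ and $R_F(f_u)/d\to\Phi(\alpha)$. Algorithm 1 comes arbitrarily close to this value for a suitable $v$.*

Thus the four problems share one error curve. To match variance estimation in the add-remove model, the budget must double for the swap model, double for covariance, and quadruple for both.

### 4.4 Comparison with Norm-Calibrated Noise

Call a random matrix $Z\in\mathcal M$ *norm-calibrated* if $\Pr[Z+H\in A]\le e^\varepsilon\Pr[Z\in A]$ for all Borel $A$ and all $H\in\operatorname{conv}S$. This includes Laplace, $K$-norm and staircase noise for any norm. It also includes the noise in $M(D)$ obtained by linear reconstruction from Laplace-perturbed linear queries, as in the Bézier mechanism.

**Theorem 8.** *Under (1), every sequence of norm-calibrated noise matrices satisfies*
$$\liminf_{d\to\infty}\frac1d\mathbb E\|Z\|_F^2\ge\frac{\pi^2}{24\alpha^2},\qquad\liminf_{d\to\infty}\mathbb E\|Z\|_{\rm op}^2\ge\frac{\pi^2}{4\alpha^2}.$$
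*The nuclear $K$-norm noise attains both bounds.*

By Theorem 3, norm-calibrated noise can be optimal in Frobenius norm exactly when $\alpha\le\pi/3$. In operator norm it is never optimal, because $\arctan(\sinh\alpha)=\int_0^\alpha dt/\cosh t>\alpha/\cosh\alpha$. The table shows the optimal squared operator-norm error as a fraction of the best norm-calibrated error.

| $\alpha$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $4\alpha^2\beta(\alpha)^2/\pi^2$ | 0.85 | 0.56 | 0.17 | 0.009 |

## 5 Extension to Fixed Dimension

The low rank of the changes already matters for $d=2$.

**Theorem 9.** *Fix $d$ and let $\varepsilon\to\infty$. Then $R_F(f_c)=\Theta(e^{-2\varepsilon/(s+2)})$, with constants depending only on $d$, where $s$ is given below.*

| | Add-remove | Swap |
|---|---|---|
| Variance | $d$ | $2d-1$ |
| Covariance | $2d-1$ | $\max\{1,4d-4\}$ |

*Norm-calibrated noise has mean squared error $\Omega(e^{-2\varepsilon/(\dim\mathcal M+2)})$.*

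The proof is in Appendix D. For $d=1$, all four problems have the staircase rate $e^{-2\varepsilon/3}$. For $d=2$, the variance matrix has error of order $e^{-\varepsilon/2}$ in the add-remove model and $e^{-2\varepsilon/5}$ in the swap model.

## 6 Conclusion

Beyond the high-privacy regime, optimal estimation of variance and covariance matrices must use the rank of a record's contribution. We obtained the exact constants for $\varepsilon$ proportional to $d$, and the exact exponents in fixed dimension.

All results take $n\to\infty$ first, and we have not studied the cost of sampling the noise. For $\alpha>\pi/3$, we give $\Phi(\alpha)$ as the value of a convex program rather than in closed form. For the centered statistic in operator norm, Theorem 2 gives a lower bound, but we have not determined the constant.

## References

- K. Amin, T. Dick, A. Kulesza, A. Muñoz Medina and S. Vassilvitskii (2019). Differentially private covariance estimation. *NeurIPS*.
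- G. Anderson, A. Guionnet and O. Zeitouni (2010). *An Introduction to Random Matrices*. Cambridge University Press.
- A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar (2012). Unconditional differentially private mechanisms for linear queries. *STOC*.
- W. Dong, Y. Liang and K. Yi (2022). Differentially private covariance revisited. arXiv:2205.14324.
- T. d'Orsi and G. Novikov (2025). On purely private covariance estimation. arXiv:2510.26717.
- T. d'Orsi, G. Novikov and W. McKelvie (2026). Settling pure differentially private covariance estimation. arXiv:2612.11336.
- Q. Geng and P. Viswanath (2014). The optimal mechanism in differential privacy. *ISIT*.
- M. Hardt and K. Talwar (2010). On the geometry of differential privacy. *STOC*.
- C. Harrison and P. Manurangsi (2025). Infinitely divisible noise for differential privacy: nearly optimal error in the high ε regime. *FORC*.
- R. Horn and C. Johnson (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.
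- A. Kulesza, A. T. Suresh and Y. Wang (2024). Mean estimation in the add-remove model of differential privacy. *ICML*.
- A. Kulesza, A. T. Suresh and Y. Wang (2025). General staircase mechanisms for optimal differential privacy. *AISTATS*.
- A. Nikolov (2023). Private query release via the Johnson–Lindenstrauss transform. *SODA*.
- E. Saff and V. Totik (1997). *Logarithmic Potentials with External Fields*. Springer.
- S. Takakura (2026). Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.
- S. Takakura, S. P. Liew and S. Hasegawa (2025). Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv:2509.04919.

## Appendix A: Auxiliary Results

A density $p$ on $\mathcal M$ is *invariant* if it is unchanged by $Z\mapsto OZO^\top$ (for $\gamma=1$) or $Z\mapsto OZO'$ (for $\gamma=2$), for all orthogonal $O,O'$. The *spectrum* $\lambda\in\mathbb R^d$ of $Z$ lists, in random order, its eigenvalues (for $\gamma=1$) or its singular values with independent random signs (for $\gamma=2$). We write $p(\lambda)=p(\operatorname{diag}\lambda)$.

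We use five classical facts.

**Fact 1** (Interlacing and its converse; Horn and Johnson, 2013, §4.3). Let $Z$ be real symmetric with eigenvalues $(\lambda_i)$. A list $(\lambda_i')$ of the same length is the list of eigenvalues of $Z+uu^\top$ for some real $u$ if and only if
$$\#\{i:\lambda_i\le x\}-\#\{i:\lambda_i'\le x\}\in\{0,1\}\quad\text{for all }x.$$
In that case $\|u\|^2=\sum_i(\lambda_i'-\lambda_i)$.

**Fact 2** (Weyl's formula; Anderson et al., 2010, §4.1). Under an invariant density $p$, the spectrum has density $q(\lambda)\propto p(\lambda)\Delta(\lambda)$, where $\Delta(\lambda)=\prod_{i<j}|\lambda_i^\gamma-\lambda_j^\gamma|$.

**Fact 3** (Markov's polynomial inequality). A real polynomial $Q$ of degree at most $N$ satisfies $\max_J|Q'|\le2N^2\max_J|Q|/|J|$ on a compact interval $J$. Consequently, for $N\ge1$, $\int_J|Q|\ge|J|\max_J|Q|/(4N^2)$.

**Fact 4** (Saff and Totik, 1997, Lemma I.1.8). Compactly supported probability measures $\mu\ne\nu$ of finite logarithmic energy satisfy $\int(U_\mu-U_\nu)\,d(\mu-\nu)<0$.

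**Fact 5** (Saff and Totik, 1997, Chapter I). The arcsine law $\omega_a$ on $[-a,a]$ has $m_2=a^2/2$. Its potential is continuous on $\mathbb C$ and at least $\log(a/2)$. On $\mathbb R$ it equals $\log(a/2)+\operatorname{arccosh}\max\{1,|x|/a\}$.

Consider a mixture $\mu=\int\omega_a\,dN(a)$, where $N$ has bounded support and $\int|\log a|\,dN<\infty$. By Fact 5 and dominated convergence, $U_\mu$ is continuous on $\mathbb C$. By Tonelli's theorem it is locally absolutely continuous on $\mathbb R$, with
$$U_\mu'(x)=\int_{a<x}\frac{dN(a)}{\sqrt{x^2-a^2}}\qquad(x>0). \tag{3}$$
In particular, the Ullman law $\upsilon_b=\frac1b\int_0^b\omega_a\,da$ satisfies
$$m_2(\upsilon_b)=\frac{b^2}6,\qquad U_{\upsilon_b}'(x)=\frac1b\arcsin\min\{1,b/x\}\qquad(x>0). \tag{4}$$

**Lemma 10.**

1. *If $v\in C^1(\mathbb R)$, and $\xi:\mathbb R\to[0,1]$ is measurable and compactly supported with $\int\xi\le1$, then $\int\xi v'\le\Lambda(v)$.*
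2. *Let $m_2(\mu)<\infty$, and let $T_r$ be uniform on an interval of length $r$ inside $[t-2r,t+2r]$. Then $\liminf_{r\to0}\mathbb EU_\mu(T_r)\ge U_\mu(t)$.*

*Proof.* (1) Cut the line into short cells. In each cell $C$, take the initial interval of length $\int_C\xi$. The total increment of $v$ over these intervals is at most $\Lambda(v)$. It tends to $\int\xi v'$ as the cells shrink, because $v'$ is uniformly continuous on compact sets.

(2) We may assume $U_\mu(t)>-\infty$. If $|t-x|\ge4r$, then $|T_r-x|\ge|t-x|/2$. Otherwise we use $\mathbb E\log|T_r-x|\ge\log(r/2)-1$. In both cases $\mathbb E\log|T_r-x|\ge\log|t-x|-4$, so Fatou's lemma applies. ∎

**Lemma 11.** *For $\alpha>0$, let $\theta=\arctan(\sinh\alpha)$, $b=\beta(\alpha)$, $\rho=1/(1+\theta\tan\theta)$ and $\ell=\theta/(\cos\theta+\theta\sin\theta)$. Let $U$ be the potential of $\nu_\alpha=\rho\upsilon_b+(1-\rho)\omega_b$. Then $U'=\ell$ on $(0,b)$, $U'$ decreases to $0$ on $(b,\infty)$, and*
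$$\int_b^\infty(U'-\ell)_+=\alpha-\ell>0.$$
*In particular, $\nu_\alpha\in\mathcal A(\alpha)$.*

*Proof.* We have $\cos\theta=1/\cosh\alpha$ and $\ell=\rho\pi/(2b)$. By (3) and (4), $U'=\ell$ on $(0,b)$, and
$$U'(x)=\frac\rho b\arcsin\frac bx+\frac{1-\rho}{\sqrt{x^2-b^2}}\qquad(x>b).$$
At $t_*=b\cosh\alpha=\pi/(2\theta)$, this equals $\frac\rho b(\frac\pi2-\theta)+\frac{1-\rho}{b\tan\theta}=\ell$. Moreover,
$$\int_b^{t_*}U'=\Big[\frac\rho b\,x\arcsin\frac bx+\operatorname{arccosh}\frac xb\Big]_b^{t_*}=\ell(t_*-b-1)+\alpha .$$
This gives the stated integral. Since $U$ decreases on $(-\infty,0]$, we obtain $\Lambda(U)\le\ell+\int_b^\infty(U'-\ell)_+=\alpha$. ∎

**Lemma 12 (Reduction to additive noise).** *Fix $d$, $\varepsilon$, one of the two norms, and $f\in\{f_u,f_c\}$. If $R$ exceeds the corresponding minimax error, there is a positive, continuous, invariant density $p$ with $\int\|Z\|^2p(Z)\,dZ\le R$ and*
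$$p(Z+H)\le e^\varepsilon p(Z)\qquad\text{for all }Z\in\mathcal M,\ H\in S .$$

*Proof.* Take an $\varepsilon$-DP estimator $\hat f$ with normalized error at most $R'<R$ on datasets of size at least $n_0$. Let $z_1,z_2,\dots$ be a dense sequence of records. Fix $L$ and $n\ge\max\{n_0,L^5\}$.

For $c\in\{0,\dots,L\}^L$, let $D_c$ contain $c_j$ copies of $z_j$. Pad it with $n$ zero records in the add-remove model, and with $n+L^2-\sum_jc_j$ zero records in the swap model. Then $n\le|D_c|\le n+L^2$ and
$$\|nf(D_c)-M(D_c)\|\le2L^4/n\le2/L.$$
Let $P_L$ be the law of $n\hat f(D_c)-M(D_c)$ for uniformly random $c$. Its root mean squared norm is at most $\sqrt{R'}+2/L$.

Change $c$ by $\pm e_i$ in the add-remove model, or by $e_i-e_j$ in the swap model. The new vector leaves the box with probability at most $2/L$. Otherwise it gives a neighboring dataset, and $M$ changes by a matrix $H$ that does not depend on $c$. Hence every bounded continuous $\varphi\ge0$ satisfies
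$$\int\varphi(Z-H)\,dP_L\le e^\varepsilon\int\varphi\,dP_L+\frac2L\sup\varphi .$$
The laws $P_L$ are tight. A subsequential weak limit $P$ has second moment at most $R'$ and satisfies this inequality without its last term. By density, it does so for all $H\in S$.

Average $P$ over the orthogonal transformations above, which preserve $S$ and the norm. Then convolve it with a density $g\propto e^{-\|Z\|_F^2/r}$ for small $r$. Taking $\varphi(Z)=g(Y-Z)$ gives the pointwise inequality at $Y$. ∎

The next lemma is used in both the lower and the upper bound. Let $p$ be an invariant density with $\log p$ locally bounded, and let $q$ be as in Fact 2. Call $\lambda$ *stable* if $q(\lambda)>0$ and, for every nonempty $I\subseteq\{1,\dots,d\}$,
$$\int_{[-d,d]^I}q(\lambda+h)\,dh\le d\,(2d^2)^{|I|}q(\lambda). \tag{5}$$
Here $h$ is supported on $I$.

**Lemma 13 (Moving eigenvalues).** *The spectrum is stable with probability at least $1-2/d$.*

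*Along a sequence $d\to\infty$, let $\lambda=\lambda^{(d)}$ be stable for $p=p_d$. Assume that $\frac1d\sum_i\lambda_i^2$ is bounded and that $\frac1d\sum_i\delta_{\lambda_i}$ converges weakly to $\mu$. If $\gamma=2$, assume that $\mu$ is symmetric.*

*Fix $s_1,\dots,s_m\in\operatorname{supp}\mu$, with repetitions allowed, and choose distinct indices $i_l$ with $\lambda_{i_l}\to s_l$. Let $T_1,\dots,T_m$ be independent and uniform on fixed nondegenerate compact intervals. Let $\lambda^T$ be $\lambda$ with each $\lambda_{i_l}$ replaced by $T_l$. Then*
$$\sum_l\big(\mathbb EU_\mu(T_l)-U_\mu(s_l)\big)\le\limsup_{d\to\infty}\frac1{\gamma d}\,\mathbb E\log\frac{p(\lambda)}{p(\lambda^T)}. \tag{6}$$

Such indices exist because each neighborhood of $s_l$ contains a number of coordinates tending to infinity. For $\gamma=2$, sign changes preserve stability. We can therefore always make $\mu$ symmetric by sorting the coordinates by absolute value and alternating their signs, and we do so below.

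*Proof.* For $\lambda\sim q$, the left side of (5) divided by $q(\lambda)$ has expectation at most $(2d)^{|I|}$. So (5) fails with probability at most $d^{-1-|I|}$. Summing over $I$ gives $((1+1/d)^d-1)/d\le2/d$.

Now let $I=\{i_1,\dots,i_m\}$. For large $d$, (5) and Jensen's inequality give $\mathbb E\log(q(\lambda^T)/q(\lambda))\le O(\log d)$. That is,
$$\mathbb E\log\frac{\Delta(\lambda^T)}{\Delta(\lambda)}\le\mathbb E\log\frac{p(\lambda)}{p(\lambda^T)}+O(\log d).$$
Put $k(t,x)=\log|t^\gamma-x^\gamma|$, so that $\int k(t,x)\,d\mu(x)=\gamma U_\mu(t)$. For pairs inside $I$, the number $\mathbb Ek(T_l,T_{l'})$ is finite and $k(\lambda_{i_l},\lambda_{i_{l'}})$ is bounded above. The left side is therefore at least
$$\sum_l\sum_{j\notin I}\big(\mathbb Ek(T_l,\lambda_j)-k(\lambda_{i_l},\lambda_j)\big)-O(1).$$

The function $x\mapsto\mathbb Ek(T_l,x)$ is continuous and grows logarithmically. Weak convergence and the second-moment bound give $\frac1d\sum_{j\notin I}\mathbb Ek(T_l,\lambda_j)\to\gamma\mathbb EU_\mu(T_l)$.

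The function $\max\{k,-N\}$ is jointly continuous, so in the same way
$$\limsup_{d\to\infty}\frac1d\sum_{j\notin I}k(\lambda_{i_l},\lambda_j)\le\int\max\{k(s_l,x),-N\}\,d\mu(x).$$
The right side decreases to $\gamma U_\mu(s_l)$ as $N\to\infty$. This proves (6). ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 2

Suppose that $R_F(f)<Rd$, or respectively $R_{\rm op}(f)<R$, for infinitely many $d$. Take $p$ from Lemma 12. Two steps in the add-remove model, or one in the swap model, give
$$\big|\log p(Z+uu^\top-u'u'^\top)-\log p(Z)\big|\le2\gamma\alpha d\qquad(u,u'\in\mathbb B). \tag{7}$$
By Lemma 13, there is a stable $\lambda$ for which $\frac1d\sum_i\lambda_i^2$, or respectively $\max_i\lambda_i^2$, is at most $R/(1-2/d)$. Along a subsequence, the empirical measures converge to some $\mu$. It satisfies $m_2(\mu)\le R$, or respectively $\operatorname{supp}\mu\subseteq[-\sqrt R,\sqrt R]$. Write $U=U_\mu$.

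**Step 1: $U$ is finite.** This is clear off the support. For $s$ in the support, apply (6) with $m=1$ and $T_1$ uniform on $[s+\frac14,s+\frac12]$. By (7), $U(s)\ge\mathbb EU(T_1)-2\alpha>-\infty$.

**Step 2: in $\Lambda(U)$, it suffices to use patterns whose left endpoints lie in $\operatorname{supp}\mu$.** Given a pattern, consider each of the finitely many components $(a,a')$ of $\mathbb R\setminus\operatorname{supp}\mu$ that contain a left endpoint. Cut the intervals at $a$ and $a'$.

If $a$ is finite, slide the pieces in this component to the left until they form one interval starting at $a$. Their increments do not decrease, because $U$ is concave on the closure of the component. If $a=-\infty$, delete those pieces, since $U$ is decreasing there. Merging touching intervals gives a pattern of the required kind, of no greater total length.

By reflection, for $\Lambda(-U)$ it suffices to use patterns whose right endpoints lie in the support.

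**Step 3: $\Lambda(U)+\Lambda(-U)\le2\alpha$.** Take two patterns $([s_l,t_l])_l$ and $([t_j',s_j'])_j$, with all $s_l$ and $s_j'$ in the support. Apply Lemma 13 to all these points together. Let $T_l$ be uniform on $[t_l-2r,t_l-r]$ and $T_j'$ uniform on $[t_j'+r,t_j'+2r]$.

For small $r$ and large $d$, the intervals $[\lambda_{i_l},T_l]$ are disjoint and have total length at most $1$. By Fact 1, these rightward moves are realized by adding some $uu^\top$ with $u\in\mathbb B$. Likewise, the leftward moves are then realized by subtracting some $u'u'^\top$ with $u'\in\mathbb B$. Thus $\operatorname{diag}\lambda^T$ is orthogonally conjugate to $\operatorname{diag}\lambda+uu^\top-u'u'^\top$.

By (7), the right side of (6) is at most $2\alpha$. Letting $r\to0$ and using Lemma 10(2), we get
$$\sum_l\big(U(t_l)-U(s_l)\big)+\sum_j\big(U(t_j')-U(s_j')\big)\le2\alpha .$$
Step 2 now gives the claim.

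**Step 4: symmetrization.** The symmetrization $\bar\mu$ has potential $(U(x)+U(-x))/2$. Hence $\Lambda(U_{\bar\mu})\le(\Lambda(U)+\Lambda(-U))/2\le\alpha$, so $\bar\mu\in\mathcal A(\alpha)$. In the Frobenius case this gives $R\ge\Phi(\alpha)$. In the operator case, Theorem 3(1) gives $\sqrt R\ge\beta(\alpha)$. ∎

### B.2 Proof of Theorem 3

Let $\phi_r$ be a smooth even probability density supported in $[-r,r]$. If $\mu\in\mathcal A(\alpha)$, then $\mu*\phi_r\in\mathcal A(\alpha)$, because its potential is an average of translates of $U_\mu$. Its second moment and support radius tend to those of $\mu$ as $r\to0$. In the lower bounds we may therefore assume that $U_\mu$ is smooth and apply Lemma 10(1).

**Part 1.** The measure $\nu_\alpha$ of Lemma 11 attains $\beta(\alpha)$. Conversely, let $\mu\in\mathcal A(\alpha)$ be supported in $[-b,b]$. Write $b=\beta(a)$, $\theta=\arctan(\sinh a)$ and $t_*=b\cosh a=\pi/(2\theta)$.

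Let $X=b\cos\psi$, where $\psi\in[0,\pi/2]$ has the Poisson density
$$\frac2\pi\Big(1+2\sum_{j\ge1}e^{-2ja}\cos2j\psi\Big)=\frac2\pi\,\frac{\sinh a\cosh a}{\sinh^2a+\sin^2\psi}.$$
Substituting $u=\sin\psi$ gives
$$\mathbb EX=\frac{2t_*}\pi\arctan\frac1{\sinh a}=\frac{2t_*}\pi\Big(\frac\pi2-\theta\Big)=t_*-1 .$$
For $t=b\cos\chi$, we have the Fourier expansion, convergent in $L^2(d\psi)$,
$$\log|X^2-t^2|=\log\frac{b^2}4-2\sum_{j\ge1}\frac{\cos2j\psi\,\cos2j\chi}j .$$
Since $\mathbb E\cos2j\psi=e^{-2ja}$, it follows that
$$\mathbb E\log|X^2-t^2|=\log\frac{b^2}4+\log\big(1-2e^{-2a}\cos2\chi+e^{-4a}\big)=\log(t_*^2-t^2)-2a .$$
By symmetry $U_\mu(x)=\frac12\int\log|x^2-t^2|\,d\mu(t)$, so $U_\mu(t_*)-\mathbb EU_\mu(X)=a$.

Apply Lemma 10(1) to $\xi(x)=\Pr[X\le x\le t_*]$, whose integral is $t_*-\mathbb EX=1$. We obtain $a\le\alpha$, that is, $b\ge\beta(\alpha)$.

**Part 2.** Put $b=\pi/(2\alpha)$. By (4), $U_{\upsilon_b}$ is $\alpha$-Lipschitz. Hence $\Phi(\alpha)\le b^2/6=\pi^2/(24\alpha^2)$. Define
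$$\xi(x)=3x\sqrt{b^2-x^2}/b^3\qquad(|x|\le b).$$
On $[0,b]$, this function has integral $1$ and maximum $3/(2b)=3\alpha/\pi$.

*Case $\alpha\le\pi/3$.* Here Lemma 10(1) applies to the restriction of $\xi$ to $[0,b]$. The Hilbert transform of the semicircle is
$$\mathrm{p.v.}\!\int_{-b}^b\frac{\sqrt{b^2-x^2}}{t-x}\,dx=\pi\Big(t-\operatorname{sgn}(t)\sqrt{(t^2-b^2)_+}\Big).$$
Therefore
$$-\int_{-b}^b\xi'(x)\log|x-t|\,dx=\mathrm{p.v.}\!\int_{-b}^b\frac{\xi(x)}{x-t}\,dx=\frac{3\pi}{b^3}\Big(\frac{b^2}2-t^2+|t|\sqrt{(t^2-b^2)_+}\Big).$$
Drop the last term and integrate against $\mu\in\mathcal A(\alpha)$. Integration by parts gives
$$\frac\pi b=2\alpha\ge\int_{-b}^b\xi U_\mu'\ge\frac{3\pi}{b^3}\Big(\frac{b^2}2-m_2(\mu)\Big).$$
Thus $m_2(\mu)\ge b^2/6$.

*Case $\alpha>\pi/3$.* Now $\max\xi>1$. Choose a smooth probability density $\phi$, compactly supported in $(0,b)$, with $\int\xi\phi>1$. Put $g_\tau=\alpha-\tau+\tau\phi$ and
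$$N_\tau(a)=\frac2\pi\int_0^a\frac{xg_\tau(x)}{\sqrt{a^2-x^2}}\,dx .$$
The substitution $x=a\sin\psi$ shows that $N_\tau(a)$ is smooth in $(\tau,a)$, with $N_0(a)=a/b$. For small $\tau>0$, it is therefore increasing on $[0,2b]$ and equals $1$ at a point $b_\tau$ near $b$. Let $\mu_\tau=\int_0^{b_\tau}\omega_a\,dN_\tau(a)$.

Abel's inversion formula states that $\int_0^xN_\tau'(a)(x^2-a^2)^{-1/2}da=g_\tau(x)$. By (3), $U_{\mu_\tau}'=g_\tau$ on $(0,b_\tau]$. Beyond $b_\tau$, the derivative decreases from $g_\tau(b_\tau)=\alpha-\tau$, and on the negative axis it is negative. Hence $\Lambda(U_{\mu_\tau})\le\alpha-\tau+\tau\int\phi=\alpha$.

Finally, $m_2(\mu_\tau)=\int_0^{b_\tau}a(1-N_\tau(a))\,da$. This equals $b^2/6$ at $\tau=0$, where its derivative is
$$-\frac2\pi\int_0^bx\sqrt{b^2-x^2}\,(\phi(x)-1)\,dx=-\frac{2b^3}{3\pi}\Big(\int\xi\phi-1\Big)<0 .$$
So $\Phi(\alpha)<b^2/6$.

**Part 3.** Mixing measures shows that $\Phi$ is convex. It is finite on $(0,\infty)$, and hence continuous. Also,
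$$\Phi(\alpha)\le m_2(\nu_\alpha)\le\beta(\alpha)^2/2\sim2e^{-2\alpha}.$$

For the reverse bound, let $\alpha\to\infty$ and take $\mu\in\mathcal A(\alpha)$ with $m_2(\mu)\to0$. Put $c=\sqrt{2m_2(\mu)}$, and let $X$ have the law $\sigma=\int_0^c\omega_a\,2a\,da/c^2$. By Fact 5 and (3), $U_\sigma(0)=\log(c/2)-\frac12$ and $U_\sigma'(x)\le2x/c^2$ for $x>0$. Hence
$$\mathbb EU_\mu(|X|)=\int U_\sigma\,d\mu\le\log\frac c2-\frac12+\frac{m_2(\mu)}{c^2}=\log\frac c2 .$$
Fix $r\in(0,1)$ and let $Y$ be uniform on $[1-r,1]$. The function $t\mapsto\mathbb E\log|Y-t|$ is continuous and bounded below, and $\mu\to\delta_0$. So $\mathbb EU_\mu(Y)\ge\log(1-r)-o(1)$.

Once $c<1-r$, Lemma 10(1) with $\xi(x)=\Pr[|X|\le x\le Y]$ gives $\alpha\ge\log(1-r)-\log(c/2)-o(1)$. Therefore $m_2(\mu)=c^2/2\ge(2(1-r)^2-o(1))e^{-2\alpha}$. Let $r\to0$. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Proposition 5

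**Operator norm.** By Fact 2, the conditional density of $\lambda_1$ given the other coordinates is proportional to $F(x)e^{-\gamma dw(x)}$, where
$$F=|Q|e^{-\gamma dU_\nu},\qquad Q(x)=\prod_{j\ge2}(x^\gamma-\lambda_j^\gamma).$$
The function $F$ is continuous on $\mathbb C$ and tends to $0$ at infinity, since $\deg Q<\gamma d$. Its logarithm is subharmonic off $[-b,b]$. So $F$ attains its maximum at some $x_0\in[-b,b]$.

Let $J\subseteq[-b,b]$ be an interval of length $b/d$ containing $x_0$. On $J$, the potential $U_\nu$ varies by $o(1)$. Fact 3 then gives $\int_JF\ge e^{-o(d)}F(x_0)$, uniformly in the other coordinates. Hence $\lambda_1$ has density at most $e^{o(d)-\gamma dw(x)}$. The growth of $w$ implies that, for every $r>0$,
$$\sum_i\mathbb E\big[\lambda_i^2\,\mathbf 1\{|\lambda_i|>b+r\}\big]\to0. \tag{8}$$
This proves the first claim.

**Frobenius norm.** Choose $r_d\to0$ so slowly that (8) holds with $r=r_d$. With probability tending to one, $\lambda$ is stable and $\max_i|\lambda_i|\le b+r_d$. By (8), the complementary event contributes $o(1)$ to $\frac1d\mathbb E\sum_i\lambda_i^2$. It therefore suffices to show that every subsequential limit $\mu$ of the empirical measures of such vectors equals $\nu$. For $\gamma=2$, we alternate the signs first.

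Apply Lemma 13 with $m=1$, a point $s\in\operatorname{supp}\mu\subseteq[-b,b]$, and $T$ uniform on a subinterval of $[-b,b]$. Since $w\ge0$ and $w(T)=0$,
$$\frac1{\gamma d}\log\frac{p(\lambda)}{p(\lambda^T)}=v(T)-v(\lambda_{i_1})\le U_\nu(T)-U_\nu(\lambda_{i_1}).$$
So $g=U_\mu-U_\nu$ satisfies $\mathbb Eg(T)\le g(s)$. In particular, $U_\mu$ is bounded below on $\operatorname{supp}\mu$, and $\mu$ has finite energy.

By Lemma 10(2), $g(t)\le g(s)$ for all $t\in[-b,b]$. Integrating against $d\nu(t)\,d\mu(s)$ gives $\int g\,d(\mu-\nu)\ge0$. Fact 4 forces $\mu=\nu$. ∎

### C.2 Proofs of Theorems 6 and 7

The lower bounds are given by Theorem 2. For the upper bounds, write
$$n(\hat f_u-f_u)=\frac n{\tilde n}Z_v-\frac{n(\tilde n-n)}{\tilde n}f_u,\qquad\|f_u\|_F\le1 .$$
As $n\to\infty$, we have $\mathbb E(n/\tilde n)^2\to1$ and $\mathbb E(n(\tilde n-n)/\tilde n)^2\to2/\varepsilon_0^2$. Indeed, dominated convergence applies on $\{\tilde n\ge n/2\}$. The complement has exponentially small probability, and on it both quantities are polynomially bounded.

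In either norm, the limiting normalized root mean squared error of $\hat f_u$ is thus at most $(\mathbb E\|Z_v\|^2)^{1/2}+\sqrt2/\varepsilon_0$, uniformly in $D$. The second term is $O(1/d)$.

The same calculation bounds the normalized errors of $\hat x$ and $\hat y$ by $(\sqrt{d(d+1)}+\sqrt2)/\varepsilon_0=O(1)$. Since
$$\|\hat x\hat y^\top-\bar x\bar y^\top\|_F\le\|\hat x-\bar x\|+\|\hat y-\bar y\|,$$
centering adds $O(1)=o(\sqrt d)$ to the normalized Frobenius error. It remains to bound $Z_v$.

**Theorem 6.** Take $v$ from (2) and $\nu=\nu_{\alpha'}$, and put $w=v-U_\nu+U_\nu(0)$. By Lemma 11, $w$ vanishes on $[-b,b]$, and for $x>b$,
$$w(x)=\alpha''-\ell-\int_b^x(U_\nu'-\ell)\ge\alpha''-\alpha'>0 .$$
Also $w(x)/x\to\ell$ as $x\to\infty$. Proposition 5 gives $\limsup\mathbb E\|Z_v\|_{\rm op}^2\le\beta(\alpha')^2$. Let $\alpha'\uparrow\alpha$. ∎

**Theorem 7.** Fix $\eta>0$. By continuity of $\Phi$, there are $\alpha'<\alpha$ and $\mu\in\mathcal A(\alpha')$ with $m_2(\mu)\le\Phi(\alpha)+\eta$. Let $\mu_L$ be $\mu$ conditioned on $[-L,L]$. Put $r=\sqrt\eta$ and $\nu=\mu_L*\phi_r$, with $\phi_r$ as in Appendix B.2. Then $m_2(\nu)\le\Phi(\alpha)+2\eta$. The measure $\nu$ has a smooth compactly supported density, so its potential is continuous on $\mathbb C$.

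The function $\phi_r*\log|\cdot|$ has a bounded derivative, and $\mu_L\to\mu$ in total variation. Hence the Lipschitz constant of $U_\nu-U_{\mu*\phi_r}$ tends to zero as $L\to\infty$. For large $L$, we therefore have $\Lambda(U_\nu)<\alpha$.

Take $v(x)=U_\nu(x)+c(|x|-L-r)_+$, with $c>0$ so small that $\Lambda(v)<\alpha$. Proposition 5 gives $\mathbb E\|Z_v\|_F^2/d\to m_2(\nu)$. Let $\eta\to0$. ∎

### C.3 Proof of Theorem 8

Average and smooth the noise as at the end of Lemma 12. The resulting density satisfies $p(Z+H)\le e^\varepsilon p(Z)$ for all $H\in\operatorname{conv}S$. Consequently,
$$|\log p(\lambda+h)-\log p(\lambda)|\le2\gamma\alpha d$$
whenever the positive and negative parts of $h$ each have $\ell_1$-norm at most $1$. The moves no longer need to be disjoint.

Fix an integer $k\ge1$. Repeat Appendix B.1 with patterns of total length at most $1/k$, using each interval for $k$ different coordinates. Step 3 now bounds the sum of the increments over the two patterns by $2\alpha/k$. So the dilation of $\bar\mu$ by the factor $k$ belongs to $\mathcal A(\alpha/k)$.

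This gives $R\ge\Phi(\alpha/k)/k^2$ in Frobenius norm and $R\ge\beta(\alpha/k)^2/k^2$ in operator norm. As $k\to\infty$, these tend to $\pi^2/(24\alpha^2)$ and $\pi^2/(4\alpha^2)$.

For attainment, apply Proposition 5 to $v(x)=\alpha|x|$ and $\nu=\upsilon_b$ with $b=\pi/(2\alpha)$. Its hypotheses follow from (4). ∎

## Appendix D: Proof for Section 5

Let $k=\min\{\kappa,d\}$. The matrices of rank $k$ in $\mathcal M$ form a smooth manifold. Its dimension is $kd-k(k-1)/2$ for $\gamma=1$ and $k(2d-k)$ for $\gamma=2$, which is the number $s$ in Theorem 9. We use two consequences, for $0<\delta\le1/4$.

- **Covering.** The matrices in $\mathcal M$ of rank at most $k$ and Frobenius norm at most $8$ have a $\delta$-net of size $O(\delta^{-s})$. Indeed, the spectral or singular value decomposition covers them by a Lipschitz image of a product of Stiefel manifolds and intervals, of total dimension $s$.
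- **Packing.** The set $S$ contains $\Omega(\delta^{-s})$ points of norm at least $1/2$ that are more than $2\delta$ apart. Indeed, $S$ contains a nonempty open part of the manifold: the matrices whose nonzero singular values lie in $(1/2,1)$, with eigenvalues of opposite signs when $\gamma=1$ and $k=2$.

**Lower bound.** Take $p$ from Lemma 12, with second moment at most $R$, and put $\delta=\sqrt{2R}$. We may assume $\delta\le1/4$. The ball of radius $\delta$ about $0$ has probability at least $1/2$. Its translates by the packing points are disjoint and lie at distance at least $1/4$ from $0$. Each has probability at least $e^{-\varepsilon}/2$. Thus
$$\delta^2/2=R=\Omega(e^{-\varepsilon}\delta^{-s}),$$
which gives $R=\Omega(e^{-2\varepsilon/(s+2)})$. For norm-calibrated noise, use the same argument with $\operatorname{conv}S$, which has nonempty interior in $\mathcal M$.

**Upper bound.** In a first phase, spend budget $1$ on Laplace noise for $n$, $\sum_ix_i$, $\sum_iy_i$ and $M(D)$. Form $\tilde n\ge1$ and $\hat x,\hat y\in\mathbb B$ as in Algorithm 1. Let $\hat C\in\mathcal M$ be the plug-in estimate of $f_c$, projected onto the Frobenius ball of radius $2$.

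In a second phase, release
$$Y=\sum_i\big[(x_i-\hat x)(y_i-\hat y)^\top-\hat C\big]+Z,$$
and output $\hat C+Y/\tilde n$. In the add-remove model, the sum changes by $\pm(H-\hat C)$, where $H$ has rank at most one and norm at most $4$. In the swap model, it changes by a matrix of rank at most $k$ and norm at most $8$. In both cases the possible changes have a bounded $\delta$-net $\mathcal N$ of size $N=O(\delta^{-s})$, uniformly in the first-phase output.

Put $\delta=e^{-\varepsilon/(s+2)}$ and $\rho=Ne^{2-\varepsilon}=O(\delta^2)$. For large $\varepsilon$ we have $\rho\le1/2$. Define
$$Z=W+\sum_{j=1}^KG_j,$$
where all terms are independent, $W$ has density proportional to $e^{-\|W\|_F/\delta}$, each $G_j$ is uniform on $\mathcal N$, and $\Pr[K=j]=(1-\rho)\rho^j$ for $j\ge0$. Then $\mathbb E\|Z\|_F^2=O(\delta^2+\rho)=O(\delta^2)$.

Let $p$ be the density of $Z$. Since $K$ is memoryless, $p(Z)\ge(\rho/N)\,p(Z-G)$ for every $G\in\mathcal N$. Moreover, $\log p$ is $(1/\delta)$-Lipschitz. Hence every possible change $H'$ satisfies
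$$p(Z)\ge\frac{\rho}{eN}\,p(Z-H')=e^{-(\varepsilon-1)}p(Z-H').$$
By adaptive composition, the estimator is $\varepsilon$-DP.

Its error equals
$$\frac Z{\tilde n}+\Big(1-\frac n{\tilde n}\Big)(\hat C-f_c)+\frac n{\tilde n}(\bar x-\hat x)(\bar y-\hat y)^\top .$$
Except with probability $n^{-10}$, all first-phase noise is $O(\log n)$, and the last two terms are then $O(n^{-2}\log^2n)$. On the exceptional event they are $O(n)$. Their contribution to the normalized error therefore vanishes as $n\to\infty$. Since $\mathbb E(n/\tilde n)^2\to1$, we obtain $R_F(f_c)=O(\delta^2)=O(e^{-2\varepsilon/(s+2)})$. ∎
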